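# An Iterative Algorithm of Optimal Order for Split Variational Inclusion Problems and Fixed Point Problems with Sectorial Operators

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how rapidly a split variational inclusion problem, coupled with a fixed point problem, can be solved when its operators are sectorial of a known angle $\theta\in(0,\pi/2)$. The operators may be nonlinear and multivalued, and the resolvent parameter is fixed. If a solution exists, $N$ evaluations of the data give a residual of order $N^{-(1-\theta/\pi)}$, and a strongly convergent hybrid steepest descent algorithm retains this order. For a single inclusion the order is $N^{-(2-2\theta/\pi)}$. In infinite dimensions, no deterministic method improves either worst-case order. In particular, the optimal order for one maximal monotone operator that is $m$-cyclically monotone, $m\ge3$, is $N^{-(2-2/m)}$. This connects the order $N^{-1}$ for monotone operators with the order $N^{-2}$ for subdifferentials.**

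***Index Terms*—Split variational inclusion problem, Fixed point problem, Cyclically monotone operator, Acceleration, Oracle complexity**

## I. Introduction

In 2011, Moudafi [1] extended split feasibility to monotone operators. Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $B_i:H_i\to2^{H_i}$ be maximal monotone. The split variational inclusion problem (SVIP) asks for $x^*$ with

$$0\in B_1(x^*),\qquad 0\in B_2(Ax^*).\tag{1}$$

Fix $\lambda>0$ and write $J_i=(I+\lambda B_i)^{-1}$. Given a nonexpansive mapping $S$ on $H_1$, let $\Omega$ be the set of solutions of (1) fixed by $S$.

In 2012, Byrne et al. [2] studied the iteration

$$x_{n+1}=J_1\big(x_n+\tau A^*(J_2-I)Ax_n\big).\tag{2}$$

In 2014, Kazmi and Rizvi [3] combined it with $S$ and a contraction $f$. In 2015, Sitthithakerngkiet et al. [4] added a strongly positive operator $D$.

In 2017, Che and Li [5] proposed the "rapid" algorithm

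$$\begin{cases}y_n=J_1\big(a_n\xi f(x_n)+(I-a_nD)Sx_n\big),\\ x_{n+1}=J_1\big(y_n+\tau A^*(J_2-I)Ay_n\big).\end{cases}\tag{3}$$

They established strong convergence to the point $z\in\Omega$ satisfying

$$\langle(D-\xi f)z,\,z-x\rangle\le0\qquad(x\in\Omega).\tag{4}$$

Their evidence for speed consists of three examples with symmetric matrices $B_1,B_2$, whereas their theorem also admits pure rotations. This raises the question of how the attainable speed depends on the amount of rotation. With $L\ge\|A\|^2$, $L>0$, we measure accuracy by

$$r(x)=\Big(\|x-J_1x\|^2+\tfrac1L\|Ax-J_2Ax\|^2+\tfrac14\|x-Sx\|^2\Big)^{1/2}.\tag{5}$$

For a single inclusion, the two extremes are understood. For a subdifferential, $N$ resolvent evaluations give a residual of order $N^{-2}$, by applying [6], [7] to the Moreau envelope. For a general maximal monotone operator, Halpern-type methods give $N^{-1}$ [8], [9], which is optimal [10]. See [11] for oracles that also return derivatives.

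Between these extremes lie the classical $m$-cyclically monotone and angle-bounded operators [12], [13]. In the linear case, intermediate rates come from polynomial approximation in the complex plane [14], and spectral arguments give local results for nonlinear games [15]. To our knowledge, the optimal global order for these nonlinear classes has not been determined.

We determine it for both classes, and more generally for the sectorial operators defined in Section II. Nonlinearity turns out to cost nothing in the exponent, since affine problems already attain the worst case. Section III gives the algorithms, Section IV their applications, and Section V the matching lower bounds for deterministic methods.

The main new tool is Lemma 3.2, an inequality for arbitrary sequences of values of a sectorial mapping. We obtain it by spanning the sequence with a harmonic surface and comparing area with Dirichlet energy. We then use it as a multiplier in the manner of Zames and Falb [16], with the continuation argument of Megretski and Rantzer [17]. Lessard et al. [18] applied that framework to gradient methods. Algorithm 3.2 uses recursive regularization, an idea found in [19], and the lower bound uses the resisting-oracle technique of [20].

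## II. Preliminaries

Throughout, $\theta\in(0,\pi/2)$ is fixed and

$$\nu=2-2\theta/\pi\in(1,2).$$

Positive constants $c,C$, and those in $O(\cdot)$, depend only on $\theta$ unless stated otherwise.

A mapping $G$ on a real Hilbert space $H$ is *firmly nonexpansive* if $\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2$. It is *$\varepsilon$-strongly monotone* if $\langle Gx-Gy,x-y\rangle\ge\varepsilon\|x-y\|^2$.

A real bilinear form $b$ is *$\theta$-sectorial* if

$$|b(u,v)-b(v,u)|\le\tan\theta\,\big(b(u,u)+b(v,v)\big)\quad\text{for all }u,v.\tag{6}$$

Equivalently, the diagonal values of its sesquilinear extension lie in the sector $|\arg\zeta|\le\theta$. These forms constitute a closed convex cone containing all symmetric positive semidefinite forms.

A Lipschitz mapping $G:H\to H$ is *$\theta$-sectorial* if, for every $x\in H$ and every finite-dimensional subspace $V$, the derivative $G'$ of $G|_{x+V}$ gives a $\theta$-sectorial form $\langle G'u,v\rangle$ on $V$ at almost every point. The derivative exists almost everywhere by Rademacher's theorem for Hilbert-valued mappings.

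Let $\mathcal C_\theta$ be the class of firmly nonexpansive $\theta$-sectorial mappings. It is convex and contains $0$ and all translates of $I$. Hence, if $G\in\mathcal C_\theta$ and $0<\varepsilon<1$, then

$$G_{\varepsilon,x}(y)=(1-\varepsilon)Gy+\varepsilon(y-x)$$

belongs to $\mathcal C_\theta$ and is $\varepsilon$-strongly monotone.

**Lemma 2.1** [21, Ch. 23] Let $G$ be firmly nonexpansive with $G^{-1}(0)\neq\emptyset$. The unique zero of $G_{\varepsilon,x}$ is $p_\varepsilon(x)=(I+\frac{1-\varepsilon}{\varepsilon}G)^{-1}x$. Moreover:

(a) $p_\varepsilon$ is nonexpansive and fixes every zero of $G$.

(b) $\|x-p_\varepsilon(x)\|\le\operatorname{dist}(x,G^{-1}(0))$.

(c) $p_\varepsilon(x)\to P_{G^{-1}(0)}x$ strongly as $\varepsilon\to0$.

For $s,u\in\ell^2(\mathbb Z;H)$ we write

$$(s,u)=\sum_k\langle s_k,u_k\rangle,\quad \|s\|_2^2=(s,s),\quad(\Delta s)_k=s_k-s_{k-1},\quad\hat s(\omega)=\sum_ks_ke^{-ik\omega}.$$

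A *symbol* is a bounded measurable function $Z$ on $[-\pi,\pi]$ with $Z(-\omega)=\overline{Z(\omega)}$. It acts by $\widehat{Zs}=Z\hat s$, so that $(Zs,s)=\frac1{2\pi}\int\operatorname{Re}Z\,\|\hat s\|^2d\omega$.

The space $H^{1/2}(\mathbb R;V)$ consists of the square integrable functions with finite seminorm

$$[v]^2=\frac1{2\pi}\int_{\mathbb R}|\omega|\,\|\hat v\|^2d\omega=\frac1{2\pi}\iint\frac{\|v(t)-v(t')\|^2}{(t-t')^2}\,dt\,dt'.\tag{7}$$

On this space we use the bounded bilinear form

$$\mathcal E(v,w)=\frac1{2\pi}\int_{\mathbb R}E(\omega)\langle\hat v,\hat w\rangle\,d\omega,\qquad E(\omega)=|\omega|\sin\theta+i\omega\cos\theta.$$

Complex inner products are linear in the first argument. Note that $\mathcal E(v,v)=[v]^2\sin\theta$ and $|E(\omega)|=|\omega|$.

## III. Main Results

We begin with an inequality for curves, transfer it to sequences, and choose step coefficients to match it.

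**Lemma 3.1** Let $V$ be finite-dimensional, and let $\Phi:V\to V$ be Lipschitz and $\theta$-sectorial with $\Phi(0)=0$. Then $\mathcal E(v,\Phi\circ v)\ge0$ for every $v\in H^{1/2}(\mathbb R;V)$.

Proof. First let $\Phi$ be smooth and $v\in C_c^\infty$. Let $U(t_1,t_2)$ be the Poisson extension of $v$ to $t_2>0$, put $W=\Phi\circ U$, and denote partial derivatives by subscripts. Since $U$ is harmonic,

$$\begin{aligned}&\partial_1\langle W,U_1\sin\theta+U_2\cos\theta\rangle+\partial_2\langle W,U_2\sin\theta-U_1\cos\theta\rangle\\&\quad=\sin\theta\,\big(\langle W_1,U_1\rangle+\langle W_2,U_2\rangle\big)+\cos\theta\,\big(\langle W_1,U_2\rangle-\langle W_2,U_1\rangle\big).\end{aligned}$$

The right side is nonnegative by (6), because $W_i=\Phi'(U)U_i$. At infinity, $W=O(|t|^{-1})$ and $\nabla U=O(|t|^{-2})$. The divergence theorem therefore gives

$$\int_{t_2=0}\langle W,\,-U_2\sin\theta+U_1\cos\theta\rangle\,dt_1\ge0.$$

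On the boundary, $-U_2$ and $U_1$ have Fourier transforms $|\omega|\hat v$ and $i\omega\hat v$. Thus this integral equals $\mathcal E(v,\Phi\circ v)$.

In general, choose $v_n\in C_c^\infty$ converging to $v$ in $H^{1/2}$. Let $\Phi_n$ be mollifications of $\Phi$, with constants subtracted so that $\Phi_n(0)=0$. They are $\theta$-sectorial and uniformly Lipschitz. The functions $\Phi_n\circ v_n$ are bounded in $H^{1/2}$ by (7) and converge to $\Phi\circ v$ in $L^2$. They therefore converge weakly in $H^{1/2}$, and the inequality passes to the limit. This completes the proof.

**Lemma 3.2** There is a symbol $Z$, depending only on $\theta$, with

$$Z(\omega)=E(\omega)+O(\omega^2)\tag{8}$$

and the following property. If $G\in\mathcal C_\theta$, $x\in H$, $s\in\ell^2(\mathbb Z;H)$ and $u_k=G(x+s_k)-Gx$, then

$$(Zs,u)\ge\|\Delta u\|_2^2.\tag{9}$$

Proof. The values of $G$ between the sample points are unknown. We construct an interpolating curve for which these values do not contribute to $\mathcal E$.

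Step 1. We construct the interpolation for finitely supported real sequences.

Put $I_k=[k-\frac14,k+\frac14]$. Choose a real $\psi\in C_c^\infty(-\frac34,\frac34)$ with $\psi=1$ on $I_0$ and $\sum_k\psi(t-k)=1$. Set $\tilde s(t)=\sum_ks_k\psi(t-k)$. Then $\tilde s=s_k$ on $I_k$, and $\|\tilde s'\|_{L^2}\le C\|\Delta s\|_2$.

Let $X$ be the closed subspace of $H^{1/2}(\mathbb R)$ of functions vanishing on every $I_k$. If $w\in X$, $|t-k|\le\frac12$ and $t'\in I_k$, then

$$|w(t)|^2\le\frac{|w(t)-w(t')|^2}{(t-t')^2}.$$

Integrating and summing over $k$ gives $\|w\|_{L^2}\le C[w]$. Thus $\mathcal E$ is coercive on $X$. By the Lax–Milgram theorem, there is a unique $w_s\in X$ with

$$\mathcal E(\tilde s+w_s,w)=0\qquad(w\in X).\tag{10}$$

The map $s\mapsto w_s$ is linear and commutes with integer shifts.

Step 2. We compute the symbol of the form $\mathcal E(\tilde s+w_s,\tilde u)$.

We have $\mathcal E(\tilde s,\tilde u)=(Z_0s,u)$, where

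$$Z_0(\omega)=\sum_{l\in\mathbb Z}E(\omega+2\pi l)\,|\hat\psi(\omega+2\pi l)|^2.$$

The function $\hat\psi$ is Schwartz, $\hat\psi(0)=1$, and $\hat\psi(2\pi l)=0$ for $l\ne0$. Hence $Z_0=E+O(\omega^2)$.

Next, (10) and $|E(\omega)|=|\omega|$ give

$$c\|w_s\|_{L^2}^2\le\mathcal E(w_s,w_s)=-\mathcal E(\tilde s,w_s)\le\|\tilde s'\|_{L^2}\|w_s\|_{L^2}.$$

It follows that

$$|\mathcal E(w_s,\tilde u)|\le\|w_s\|_{L^2}\|\tilde u'\|_{L^2}\le C\|\Delta s\|_2\|\Delta u\|_2.$$

On finitely supported sequences, $\Delta$ is injective and has dense range in $\ell^2$. Therefore $\mathcal E(w_s,\tilde u)=(Y\Delta s,\Delta u)$ for a bounded operator $Y$ commuting with shifts. Such an operator is given by a symbol. Consequently,

$$\mathcal E(\tilde s+w_s,\tilde u)=(Z_1s,u),\qquad Z_1=Z_0+|1-e^{-i\omega}|^2Y=E+O(\omega^2).$$

Step 3. We prove (9).

Let $s$ be finitely supported and $H$-valued, and let $V$ be the span of its terms. Apply Step 1 to each coordinate in an orthonormal basis of $V$. Put

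$$v=\tilde s+w_s,\qquad\Phi=P_V\big(G(x+\cdot)-Gx\big)\big|_V.$$

Both $\Phi\circ v$ and $P_V\tilde u$ equal $P_Vu_k$ on $I_k$, so their difference has coordinates in $X$. Lemma 3.1 and (10) give

$$0\le\mathcal E(v,\Phi\circ v)=\mathcal E(v,P_V\tilde u)=(Z_1s,u).$$

Firm nonexpansiveness also gives $(\Delta s,\Delta u)\ge\|\Delta u\|_2^2$. Adding proves (9) with $Z=Z_1+|1-e^{-i\omega}|^2$. Since $s\mapsto u$ is Lipschitz on $\ell^2$, the inequality extends to all $s\in\ell^2$. This completes the proof.

For $h>0$, define step coefficients by

$$K_{j+1}=\eta_1(1+h)^{-j-1}+\eta_2\binom{j+\nu-1}{j}(1+h)^{-j-\nu},\qquad j\ge0.\tag{11}$$

Their symbol is

$$K(\omega)=\sum_{j\ge1}K_je^{-ij\omega}=e^{-i\omega}\big(\eta_1\zeta^{-1}+\eta_2\zeta^{-\nu}\big),\qquad\zeta=1+h-e^{-i\omega}.$$

**Lemma 3.3** There are $\kappa,\eta_1,\eta_2>0$ and $h_0\in(0,1]$, depending only on $\theta$, such that for $0<h\le h_0$ and $\rho=(h^2+\omega^2)^{1/2}$,

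$$|K|\le C\rho^{-\nu},\qquad\operatorname{Re}\big((Z+\kappa h)K\big)+\tfrac12|1-e^{-i\omega}|^2\ge c\,h\rho^{-\nu}.\tag{12}$$

Proof. By symmetry, let $0\le\omega\le\pi$. Write $\zeta_0=h+i\omega=\rho e^{i\varphi}$, with $0\le\varphi<\pi/2$.

Both $\zeta$ and $\zeta_0$ lie in the closed first quadrant, their moduli are comparable, and $|\zeta-\zeta_0|\le\omega^2/2$. This gives the bound on $|K|$. It also gives $\zeta^{-\alpha}=\zeta_0^{-\alpha}+O(\rho^{1-\alpha})$ for $\alpha\in\{1,\nu\}$. Since $E(\omega)=i\omega e^{-i\theta}$, (8) yields

$$\operatorname{Re}\big((Z+\kappa h)e^{-i\omega}\zeta^{-\alpha}\big)=\rho^{1-\alpha}Q_\alpha(\varphi)+O(\rho^{2-\alpha}),$$

where

$$Q_\alpha(\varphi)=\sin\varphi\,\sin(\theta+\alpha\varphi)+\kappa\cos\varphi\,\cos\alpha\varphi.$$

The choice of $\nu$ means exactly that $\theta+\nu\pi/2=\pi$. Hence $\sin(\theta+\nu\varphi)/\cos\varphi$ extends to a positive continuous function on $[0,\pi/2]$. Let $4\kappa$ be its minimum. Considering $\varphi\le\pi/6$ and $\varphi\ge\pi/6$ separately, we get

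$$Q_\nu(\varphi)\ge\kappa\cos\varphi\,(4\sin\varphi+\cos\nu\varphi)\ge\tfrac\kappa2\cos\varphi=\frac{\kappa h}{2\rho}.$$

The function $Q_1$ has a positive minimum $c_1$ on $[0,\pi/2]$. Thus the left side of the second inequality in (12) is at least

$$\tfrac12\eta_2\kappa h\rho^{-\nu}+\eta_1\big(c_1-C_1(h+\omega)\big)+\tfrac2{\pi^2}\omega^2-C_2\eta_2,$$

with $C_1,C_2$ depending only on $\theta$.

Take $h_0\le c_1/(4C_1)$. Since $C_1\eta_1\omega\le\frac2{\pi^2}\omega^2+\frac{\pi^2}8C_1^2\eta_1^2$, the two middle terms total at least $\eta_1c_1/2$ for small $\eta_1$. Finally, take $\eta_2\le\eta_1c_1/(2C_2)$. This completes the proof.

Our basic procedure is a forward iteration with fractional memory and a gradual start. It uses an integer $M\ge h_0^{-2}$, which is fixed in Lemma 3.4 and depends only on $\theta$.

**Algorithm 3.1** Given $G$, $x$ and $\varepsilon\in(0,1)$, put

$$l=\lceil(M/\varepsilon)^{1/\nu}\rceil,\qquad h=1/l,\qquad T=M^2l,\qquad\chi_j=\min\{j/l,1\}.$$

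With $y_0=x$, compute

$$y_k=x-\sum_{j=0}^{k-1}K_{k-j}\big(Gy_j-(1-\chi_j)Gx\big),\qquad1\le k<l+T.\tag{13}$$

Return $\Psi_\varepsilon(G,x)=\frac1T\sum_{k=l}^{l+T-1}y_k$.

**Lemma 3.4** The integer $M$ can be chosen so that the following holds. If $G\in\mathcal C_\theta$ is $\varepsilon$-strongly monotone with zero $p$, then

$$\|\Psi_\varepsilon(G,x)-p\|\le2^{-10}\,\|Gx\|/\varepsilon.\tag{14}$$

The procedure uses at most $C\varepsilon^{-1/\nu}$ evaluations of $G$.

Proof. Constants in this proof are independent of $M$ until it is fixed.

For the analysis, let $\chi$ decrease linearly from $1$ at $k=l+T$ to $0$ at $k=2l+T$, and vanish outside $[0,2l+T]$. Continue (13) for all $k$, and put $y_k=x$ for $k<0$. Define

$$g=Gx,\quad d=p-x,\quad s_k=y_k-x,\quad u_k=Gy_k-g,\quad v_k=u_k+\chi_kg.$$

Then

$$s=-Kv,\qquad\|d\|\le\|g\|/\varepsilon,\qquad\|\Delta\chi\|_2^2=2h,\qquad\|\chi\|_2^2\le3T.$$

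Step 1. We show that $s\in\ell^2$.

Put $\mathcal N(s)_k=G(x+s_k)-g$. For $t\in[0,1]$ and a sequence $\phi$ supported on $k\ge0$, the equation

$$s+tK\mathcal N(s)=\phi\tag{15}$$

determines $s$ recursively, with $s_k=0$ for $k<0$.

Suppose that $\phi,s\in\ell^2$, and put $u'=t\mathcal N(s)$. Since $tG\in\mathcal C_\theta$, Lemma 3.2 and monotonicity give $((Z+\kappa h)s,u')\ge\|\Delta u'\|_2^2$. Substituting $s=\phi-Ku'$ and using (12), we obtain $\|s\|_2\le C_h\|\phi\|_2$, where $C_h$ is independent of $t$.

Call $t$ *good* if every $\phi\in\ell^2$ produces $s\in\ell^2$. For good $t$, truncating $\phi$ shows that the same estimate holds for the norms over each interval $[0,k]$, for arbitrary $\phi$.

Suppose that $t$ is good and $|t'-t|\,C_h\sup|K|\le\frac12$. Write the equation for $t'$ as

$$s+tK\mathcal N(s)=\phi-(t'-t)K\mathcal N(s).$$

The truncated norms of $s$ are then at most $2C_h\|\phi\|_2$, so $t'$ is good. Since $0$ is good, so is $1$. Our sequence solves (15) with $t=1$ and $\phi=-K(\chi g)$, and hence belongs to $\ell^2$.

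Step 2. We use sectoriality.

We have $\|\Delta u\|_2^2\ge\frac12\|\Delta v\|_2^2-2h\|g\|^2$. Inequality (9) therefore becomes

$$(ZKv,v)+\tfrac12\|\Delta v\|_2^2\le(ZKv,\chi g)+2h\|g\|^2.\tag{16}$$

Step 3. We use strong monotonicity.

For each $k$,

$$\langle u_k,s_k\rangle\ge0,\qquad\langle u_k+g,s_k-d\rangle\ge\varepsilon\|y_k-p\|^2.$$

Adding these with weights $1-\chi_k$ and $\chi_k$ gives

$$\varepsilon\chi_k\|y_k-p\|^2\le\langle v_k,s_k\rangle-\chi_k\langle v_k,d\rangle-\chi_k(1-\chi_k)\langle g,d\rangle.$$

Write $\bar y=\Psi_\varepsilon(G,x)$. Summing over $k$, and using convexity and $\sum\chi_k(1-\chi_k)\le l$, we get

$$\varepsilon T\|\bar y-p\|^2+(Kv,v)\le-(v,\chi d)+l\|g\|^2/\varepsilon.\tag{17}$$

Step 4. We combine the estimates.

Add $\kappa h$ times (17) to (16). By (12) and $|Z|\le C|\omega|$,

$$c\int h\rho^{-\nu}\|\hat v\|^2+\kappa h\varepsilon T\|\bar y-p\|^2\le C\int\|\hat v\|\,|\hat\chi|\big(|\omega|\rho^{-\nu}\|g\|+h\|d\|\big)+\frac{C\|g\|^2}\varepsilon,$$

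where the integrals are over $[-\pi,\pi]$. Young's inequality absorbs $\hat v$ into the first term and leaves

$$h\varepsilon T\|\bar y-p\|^2\le C\int|\hat\chi|^2\big(h^{-1}\omega^2\rho^{-\nu}\|g\|^2+h\rho^\nu\|d\|^2\big)+\frac{C\|g\|^2}\varepsilon.$$

Now use

$$\rho^{-\nu}\le h^{-\nu},\qquad\rho^\nu\le h^{\nu-2}(h^2+\omega^2),\qquad\int\omega^2|\hat\chi|^2\le Ch,\qquad\int|\hat\chi|^2\le CT.$$

Since $hT=M^2\ge1$, we obtain

$$h\varepsilon T\|\bar y-p\|^2\le C\|g\|^2\big(h^{-\nu}+h^{\nu+1}T\varepsilon^{-2}+\varepsilon^{-1}\big).$$

Finally, $M/\varepsilon\le h^{-\nu}\le4M/\varepsilon$. Hence $\|\bar y-p\|^2\le C\|g\|^2/(M\varepsilon^2)$, which gives (14) for large $M$. The number of evaluations is at most $(M^2+1)l$. This completes the proof.

The next algorithm converts (14) into a residual bound without a logarithmic loss.

**Algorithm 3.2** Put $\Theta_0(G,x)=x$. To compute $\Theta_{j+1}(G,x)$, set $\varepsilon=8^{-j}/32$ and $\tilde G=G_{\varepsilon,x}$. Compute

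$$y^1=\Theta_j(\tilde G,x),\qquad y^2=\Psi_\varepsilon(\tilde G,y^1),\qquad y^3=\Theta_j(\tilde G,y^2),$$

and return $y^3$.

**Theorem 3.1** Let $G\in\mathcal C_\theta$ have a zero, and put $R=\operatorname{dist}(x,G^{-1}(0))$. The point $y=\Theta_j(G,x)$ requires at most $C\,8^{j/\nu}$ evaluations of $G$ and satisfies

$$\|Gy\|\le8^{-j}R,\qquad\|y-x\|\le2R.\tag{18}$$

Consequently, for every $N\ge1$, at most $N$ evaluations give a point $y$ with

$$\|Gy\|\le CRN^{-(2-2\theta/\pi)},\qquad\|y-x\|\le2R.$$

Proof. We prove (18) by induction, simultaneously for all $G$ and $x$. For $j=0$ it follows from nonexpansiveness.

For the induction step, let $p$ be the zero of $\tilde G$. Lemma 2.1 gives $\|x-p\|\le R$. The induction hypothesis, Lemma 3.4, and the induction hypothesis again give

$$\|\tilde Gy^1\|\le32\varepsilon R,\qquad\|y^2-p\|\le R/32,\qquad\|\tilde Gy^3\|\le\varepsilon R.$$

Strong monotonicity yields $\|y^3-p\|\le R$, so $\|y^3-x\|\le2R$. Hence $(1-\varepsilon)\|Gy^3\|\le3\varepsilon R$, and

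$$\|Gy^3\|\le4\varepsilon R=8^{-j-1}R.$$

An evaluation of $\tilde G$ costs one evaluation of $G$. The costs therefore satisfy $N_0=0$ and $N_{j+1}\le2N_j+C8^{j/\nu}$. Since $8^{1/\nu}>2$, we obtain $N_j\le C8^{j/\nu}$. For the last assertion, take the largest $j$ with $N_j\le N$. This completes the proof.

**Remark 3.1** If $G\in\mathcal C_\theta$ is $\varepsilon$-strongly monotone, a run with $8^{-j}\le\varepsilon/2$ halves the distance to its zero. Restarting gives relative error $\delta\le\frac12$ in $O(\varepsilon^{-1/\nu}\log(1/\delta))$ evaluations.

We return to the split problem and define

$$G=\tfrac13\Big[(I-J_1)+\tfrac1LA^*(I-J_2)A+\tfrac12(I-S)\Big].\tag{19}$$

One evaluation of $G$ uses each of $J_1,J_2,S,A,A^*$ once.

As in [5], let $f$ be a $\beta$-contraction. Let $D$ be bounded and linear with $\langle Dx,x\rangle\ge\bar\gamma\|x\|^2$, and let $0<\xi<\bar\gamma/\beta$. Put

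$$\mu_0=\bar\gamma-\xi\beta,\qquad\mu_1=\|D\|+\xi\beta,\qquad\tau=\mu_0/\mu_1^2.$$

Then $W=I-\tau(D-\xi f)$ is a contraction with constant $q=(1-\mu_0^2/\mu_1^2)^{1/2}$. Choose an integer $j_0\ge1$ with $\delta:=8^{-j_0}\le(1-q)/4$.

**Algorithm 3.3** Starting from any $x_1\in H_1$, put $a_n=8^{-n}$ and compute

$$\begin{cases}y_n=\tau\xi f(x_n)+(I-\tau D)x_n,\\x_{n+1}=\Theta_{n+j_0}\big(G_{a_n,y_n},\,x_n\big).\end{cases}\tag{20}$$

**Theorem 3.2** Assume that $\Omega\ne\emptyset$ and that $I-J_1$, $I-J_2$ and $I-S$ are $\theta$-sectorial.

(i) For every $x\in H_1$ and $N\ge1$, Algorithm 3.2 applied to (19) gives, within $N$ evaluations, a point $y$ with

$$r(y)\le C\operatorname{dist}(x,\Omega)\,N^{-(1-\theta/\pi)}.$$

(ii) The sequence (20) converges strongly to the solution $z\in\Omega$ of (4). For every $N\ge1$, the last iterate $x_n$ completed within $N$ evaluations satisfies

$$r(x_n)\le C'R_0N^{-(1-\theta/\pi)},\qquad R_0=\|x_1-z\|+\|Wz-z\|,$$

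where $C'$ depends only on $\theta$, $q$ and $j_0$.

Proof. We divide the proof into three steps.

Step 1. We prove (i).

Each summand in the bracket of (19) is firmly nonexpansive and $\theta$-sectorial. For the middle summand, use $\|A\|^2\le L$ and the fact that preimages of null sets under $A:V\to AV$ are null. Thus $G\in\mathcal C_\theta$.

For $p\in\Omega$, firm nonexpansiveness of $I-J_1$, $I-J_2$ and $(I-S)/2$ gives

$$r(y)^2\le3\langle Gy,y-p\rangle\le3\|Gy\|\,\|y-p\|.\tag{21}$$

In particular, $G^{-1}(0)=\Omega$. Take $p=P_\Omega x$. Theorem 3.1 and (21) prove (i), because $\nu/2=1-\theta/\pi$.

Step 2. We show that $x_n\to z$.

The solution of (4) is the unique fixed point of $P_\Omega W$. Let $p_n=p_{a_n}(y_n)$, where $y_n=Wx_n$. By (18) and strong monotonicity,

$$\|G_{a_n,y_n}x_{n+1}\|\le\delta a_n\|x_n-p_n\|,\qquad\|x_{n+1}-p_n\|\le\delta\|x_n-p_n\|.\tag{22}$$

Put $t_n=\|p_{a_n}(Wz)-z\|$. Lemma 2.1 gives

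$$t_n\le\|Wz-z\|,\qquad t_n\to0,\qquad\|p_n-z\|\le q\|x_n-z\|+t_n.$$

Therefore

$$\|x_{n+1}-z\|\le\delta\|x_n-z\|+(1+\delta)\|p_n-z\|\le\tfrac{1+q}2\|x_n-z\|+2t_n.$$

Hence $x_n\to z$, and all the points $x_n,y_n,p_n$ lie within $C'R_0$ of $z$.

Step 3. We estimate the residual.

By (22),

$$(1-a_n)\|Gx_{n+1}\|\le a_n\big(\delta\|x_n-p_n\|+\|x_{n+1}-y_n\|\big)\le C'8^{-n}R_0.$$

Together with (21), this gives $r(x_n)\le C'8^{-n/2}R_0$. The same bound holds for $n=1$, since $\|Gx_1\|\le\|x_1-z\|$.

Computing $x_2,\dots,x_{n+1}$ costs at most $C'8^{n/\nu}$ evaluations in total. If $x_n$ is the last completed iterate, then $N\le C'8^{n/\nu}$, which proves (ii). This completes the proof.

## IV. Applications

We now verify the sector hypothesis for standard classes of operators.

An operator $B$ is *$m$-cyclically monotone* if

$$\sum_{i=1}^m\langle x_i^*,x_i-x_{i+1}\rangle\ge0\qquad\text{whenever }x_i^*\in Bx_i,\ x_{m+1}=x_1.$$

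It is *$\sigma$-angle-bounded* if

$$\langle x_1^*-x_3^*,x_3-x_2\rangle\le\sigma\langle x_1^*-x_2^*,x_1-x_2\rangle\qquad\text{whenever }x_i^*\in Bx_i.$$

The linear computations in (a) and (b) below are classical [12], [13].

**Theorem 4.1** Let $B$ be maximal monotone and $J=(I+\lambda B)^{-1}$. Then $I-J\in\mathcal C_\theta$ in each of the following cases.

(a) $B$ is $m$-cyclically monotone, $m\ge3$, and $\theta=\pi/m$.

(b) $B$ is $\sigma$-angle-bounded, $\sigma>\frac14$, and $\tan\theta=\sqrt{4\sigma-1}$.

(c) $B=\partial\phi+g$, where $\phi$ is proper, lower semicontinuous and convex, and $g$ is Fréchet differentiable with every form $\langle g'(x)u,v\rangle$ $\theta$-sectorial.

Conversely, a bounded linear operator with a $\theta$-sectorial form has the property in (a) or (b) for the corresponding value of $\theta$.

In addition, if $S$ is a composition of $k\ge2$ proximal mappings, such as projections, then $I-S$ is $\theta$-sectorial for $\theta=\frac\pi2-\frac\pi{k+1}$.

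Proof. Let $y$ be a differentiability point of $J|_{x+V}$, and put $b(u,v)=\langle u-J'u,J'v\rangle$. Then

$$\langle u-J'u,v\rangle=b(u,v)+\langle u-J'u,v-J'v\rangle,$$

so it suffices to prove that $b$ is $\theta$-sectorial.

The defining inequalities above are unchanged when a common vector is subtracted from all $x_i^*$. Apply them to $x_i=J(y+tu_i)$ and $\lambda x_i^*=y+tu_i-x_i$, divide by $t^2$, and let $t\to0$.

In case (a), this gives $\sum_ib(u_i,u_i-u_{i+1})\ge0$. Taking $u_i=u\cos\frac{2\pi i}m\pm v\sin\frac{2\pi i}m$, we obtain

$$\sin\tfrac{2\pi}m\,|b(u,v)-b(v,u)|\le\big(1-\cos\tfrac{2\pi}m\big)\big(b(u,u)+b(v,v)\big).$$

This is (6) with $\theta=\pi/m$.

In case (b), take $u_1=u$, $u_2=0$ and $u_3=(u+v)/2$. The resulting inequality is

$$b(u,v)-b(v,u)\le(4\sigma-1)b(u,u)+b(v,v).$$

Replacing $v$ by $\pm v\tan\theta$ gives (6). For a linear operator, these steps are reversible.

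In case (c), the pair $(Jy,\ y-Jy-\lambda g(Jy))$ lies in the graph of $\lambda\partial\phi$, which is $m$-cyclically monotone for every $m$. The argument for (a) shows that

$$b(u,v)-\lambda\langle g'(Jy)J'u,J'v\rangle$$

is symmetric and positive semidefinite. Hence $b$ is $\theta$-sectorial.

For the converse in (a), let $\hat x_j$ be the discrete Fourier coefficients of a cycle. For linear $B$, the cyclic sum is a positive multiple of

$$\sum_j\operatorname{Re}\big[(1-e^{-2\pi ij/m})\langle B\hat x_j,\hat x_j\rangle\big].$$

Each nonzero factor $1-e^{-2\pi ij/m}$ has argument at most $\frac\pi2-\frac\pi m$ in absolute value. Every term is therefore nonnegative.

For the last assertion, let $Y_i$ be the derivative on $x+V$ of the composition of the first $i$ mappings, with $Y_0=I$. These derivatives exist simultaneously almost everywhere. As in (c), each form $\langle(Y_{i-1}-Y_i)u,Y_iv\rangle$ is symmetric and positive semidefinite.

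For complex $u$, put $s_i=u-Y_iu$, so that $s_0=0$. Then

$$\langle u-Y_ku,u\rangle=\sum_{i=1}^k\langle(Y_{i-1}-Y_i)u,Y_iu\rangle+\sum_{i\in\mathbb Z/(k+1)}\langle s_i-s_{i-1},s_i\rangle.$$

The first sum is nonnegative. By the discrete Fourier transform, the second is a nonnegative combination of the numbers $1-e^{-2\pi ij/(k+1)}$. Both lie in the stated sector. This completes the proof.

Thus Theorem 3.2 applies when $B_1,B_2$ are $m$-cyclically monotone and, for example, $S$ is a projection or the identity. Case (c) includes constraints given by nonsymmetric variational inequalities, provided their resolvents can be evaluated.

## V. Worst-Case Examples

We first show that no choice of parameters gives (3) the order in Theorem 3.2.

**Example 5.1** Fix $N\ge1$ and $R>0$. In $\mathbb R^2$, take $A=S=D=I$, $L=1$ and $f=0$. Let $B_1$ be the normal cone operator of the first axis. Let $B_2$ be that of a line through $(R,0)$ making an angle $\varphi$ with this axis, where $\sin^2\varphi=1/(2N)$. These data satisfy our hypotheses for every $\theta$.

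Start (3) at $x_0=0$, with any $a_n,\tau\in(0,1)$. Then $x_n=(t_n,0)$ with $0\le t_n\le R$, and

$$R-t_{n+1}=(1-\tau\sin^2\varphi)\big(R-(1-a_n)t_n\big)\ge\big(1-\tfrac1{2N}\big)(R-t_n).$$

Hence $R-t_N\ge R/2$ and $r(x_N)\ge R/\sqrt{8N}$.

The next result shows that the orders in Theorems 3.1 and 3.2 are optimal, even when the second constraint is one known linear equation.

**Theorem 5.1** Let $N\ge1$ and $R,\lambda>0$. Take

$$H_1=\ell^2(\mathbb N_0)\times\mathbb R,\quad H_2=\mathbb R,\quad A(x,t)=t,\quad L=1,\quad S=I,$$

and let $B_2$ be the normal cone operator of $\{0\}$. Consider any deterministic method that accesses $B_1$ only through at most $N$ evaluations of $J_1$.

There is a bounded affine operator $B_1$, whose linear part has a $\theta$-sectorial form, such that $\Omega$ contains a point of norm $R$ and the output $\bar X$ satisfies

$$\|\bar X-J_1\bar X\|\ge\frac{R}{80}(2N+2)^{-\nu},\qquad r(\bar X)\ge\frac{R\sin\theta}{120}(2N+2)^{-\nu/2}.$$

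Proof. Put $\mathfrak s(\zeta)=\sin\theta\operatorname{Re}\zeta-\cos\theta\,|\operatorname{Im}\zeta|$. This function is positively homogeneous, superadditive and $1$-Lipschitz. It is nonnegative exactly on the sector $|\arg\zeta|\le\theta$.

Step 1. We construct a sectorial operator that reveals one coordinate at a time.

Let $U$ be the forward shift on $\ell^2(\mathbb N_0)$, with basis $\delta_0,\delta_1,\dots$. Define

$$Y=(I-U^*)^{\nu-1}(I-U)$$

by the binomial series. This operator maps $\operatorname{span}\{\delta_0,\dots,\delta_{k-1}\}$ into $\operatorname{span}\{\delta_0,\dots,\delta_k\}$. It is the Toeplitz operator with symbol

$$\Upsilon(\omega)=(1-e^{i\omega})^{\nu-1}(1-e^{-i\omega}).$$

For $0<|\omega|\le\pi$, we have $|\arg\Upsilon|=\theta(1-|\omega|/\pi)$ and $|\Upsilon|\le\min\{2|\omega|,4\}$. Thus

$$\mathfrak s(\Upsilon)=|\Upsilon|\sin(\theta|\omega|/\pi)\ge\theta|\Upsilon|^2/\pi^2.$$

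By Parseval's identity, $\|Y\|\le4$ and, for complex $x$,

$$\mathfrak s(\langle Yx,x\rangle)\ge\theta\|Yx\|^2/\pi^2.\tag{23}$$

Set

$$\varrho=1-\frac1{2N+2},\qquad\mu=\frac{(1-\varrho)^\nu}\varrho\le1,\qquad p=R\sqrt{1-\varrho^2}\,(\varrho^k)_{k\ge0}.$$

Then $\|p\|=R$ and $U^*p=\varrho p$. Also, $Up-p/\varrho$ is a multiple of $\delta_0$. Hence $(Y+\mu)p$ is a multiple of $\delta_0$.

Let $w$ be the unit vector obtained by normalizing the part of $p$ with indices greater than $N$. Then

$$\langle p,w\rangle=\varrho^{N+1}R\ge R/2.$$

Step 2. We construct the inclusion.

For $X=(x,t)$, define

$$F_0X=\big((Y+\mu)x,\ t+\sqrt\mu\,\sin\theta\,\langle x,w\rangle\big).$$

For complex $X$, put $\Sigma=\|Yx\|^2+\mu\|x\|^2+|t|^2$. Then $\|F_0X\|^2\le4\Sigma$. By (23),

$$\mathfrak s(\langle F_0X,X\rangle)\ge\frac\theta{\pi^2}\|Yx\|^2+\sin\theta\,\big(\mu\|x\|^2+|t|^2-\sqrt\mu\,\|x\|\,|t|\big)\ge\frac{\sin\theta}{\pi^2}\Sigma.$$

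Since $4\pi^2<40$, the operator $F=F_0/40$ satisfies $\|F\|<1$ and

$$\mathfrak s\big(\langle FX,X\rangle-\|FX\|^2\big)\ge0.\tag{24}$$

For a linear isometry $O:\ell^2\to\ell^2$, put $F_O=(O\oplus1)F(O^*\oplus1)$ and $X_*=(Op,0)$. The operator $F_O$ also has norm less than $1$ and satisfies (24). Therefore

$$B_1X=\lambda^{-1}F_O(I-F_O)^{-1}(X-X_*)$$

is bounded and affine, and its linear part has a $\theta$-sectorial form. Moreover, $X_*\in\Omega$, $\|X_*\|=R$, and

$$X-J_1X=F_O(X-X_*).$$

Step 3. We choose $O$ in response to the queries.

Write $o_k=O\delta_k$, and choose the unit vector $o_0$ arbitrarily. When the $k$th query $(x_k,t_k)$ is made, choose a unit vector $o_k$ orthogonal to $o_0,\dots,o_{k-1}$ and to $x_1,\dots,x_k$.

All later vectors $o_j$ will also be orthogonal to $x_k$, so $O^*x_k$ is supported on $\{0,\dots,k-1\}$. Hence $\langle O^*x_k,w\rangle=0$, and $(Y+\mu)(O^*x_k-p)$ is supported on $\{0,\dots,k\}$. The answer to the query is therefore determined by $o_0,\dots,o_k$.

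After the method returns $\bar X=(\bar x,\bar t)$, complete the orthonormal sequence with vectors orthogonal to all $x_k$ and to $\bar x$. The resulting $B_1$ agrees with every answer given, and $\langle O^*\bar x,w\rangle=0$.

Step 4. We estimate the residuals.

Since $Y$ is monotone,

$$\|\bar X-J_1\bar X\|\ge\tfrac1{40}\|(Y+\mu)(O^*\bar x-p)\|\ge\tfrac\mu{40}\|O^*\bar x-p\|\ge\tfrac{\mu R}{80}.$$

Put $a=\sqrt\mu\,\sin\theta\,\langle p,w\rangle$. The last coordinate of $\bar X-J_1\bar X$ is $(\bar t-a)/40$, and $J_2=0$. Consequently,

$$r(\bar X)^2\ge\frac{(\bar t-a)^2}{1600}+\bar t^{\,2}\ge\frac{a^2}{3200}\ge\frac{\mu R^2\sin^2\theta}{12800}.$$

Both assertions follow from $\mu\ge(2N+2)^{-\nu}$. This completes the proof.

By Theorem 4.1, the hard instance belongs to each class in Table I for the corresponding $\theta$. The orders listed there are therefore exact, up to constants depending on the class.

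TABLE I
OPTIMAL DETERMINISTIC WORST-CASE ORDERS IN INFINITE DIMENSIONS, WITH FIXED $\lambda$, A SOLUTION WITHIN DISTANCE $R$, AND $I-S$ SECTORIAL OF THE SAME ANGLE

| Maximal monotone operators | One inclusion, $\Vert x-Jx\Vert$ | Split problem, $r(x)$ |
|---|---|---|
| $I-J$ is $\theta$-sectorial | $RN^{-(2-2\theta/\pi)}$ | $RN^{-(1-\theta/\pi)}$ |
| $3$-cyclically monotone | $RN^{-4/3}$ | $RN^{-2/3}$ |
| $m$-cyclically monotone, $m\ge3$ | $RN^{-(2-2/m)}$ | $RN^{-(1-1/m)}$ |
| $\sigma$-angle-bounded, $\sigma>\frac14$, $\theta=\arccos\frac1{2\sqrt\sigma}$ | $RN^{-(2-2\theta/\pi)}$ | $RN^{-(1-\theta/\pi)}$ |

These results count operator evaluations. The constants have not been optimized, and (13) stores its earlier values, so we make no claim about running time on small problems.
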